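# Packing Cliques of Any Fixed Size: Deterministic Constant-Factor Approximation and Hardness Beyond One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum $k$-clique packing problem, the vertices of a complete graph with nonnegative edge weights must be split into groups of size $k$ so as to maximize the weight inside the groups. The case $k=3$ is maximum triangle packing. The known approximation guarantees decay like $1/k$. We give a deterministic $0.45$-approximation algorithm that runs in polynomial time for every fixed $k$. We also obtain the guarantee $0.716$ for metric weights, and $0.432$ for packing copies of any fixed graph. For every $\varepsilon>0$ and all sufficiently large $k$, we prove that the guarantee $\frac12+\varepsilon$ is NP-hard for clique packing, as is $\frac34+\varepsilon$ in the metric case. Unless P = NP, this makes $\frac12$ the exact limiting threshold of three problems: clique packing in unweighted graphs that have a clique factor, partitioning into groups of size at most $k$, and the extended TSP with a step or linear discount and a large window. For groups of size exactly $k$ and arbitrary nonnegative weights, the gap between $0.45$ and $\frac12$ remains open.

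**Keywords:** approximation algorithms, pessimistic estimators, hardness of approximation, maximum triangle packing, clique packing, extended TSP.

## 1 Introduction

In this paper, we study what happens to maximum triangle packing when the triangles are replaced by larger pieces. In the *maximum $k$-clique packing problem*, we are given a complete graph on $n=mk$ vertices with nonnegative edge weights. We must form $m$ groups of $k$ vertices with as much weight inside the groups as possible. The algorithms for triangle packing [5,12], which van Zuylen [18] derandomized by multiplying pessimistic estimators, are built from matchings and cycle covers. These structures may carry only an $O(1/k)$ fraction of the weight of a $k$-clique. Treating the problem as weighted set packing also loses a factor of order $k$. We show that for fixed $k$ only a constant factor has to be lost, and we determine the limiting constant to within ten percent.

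We first describe the algorithm informally. A linear program gives a distribution on $k$-sets that covers all vertices equally often. We draw one set for each group and keep the vertices that have not been used before. An edge is lost only when one of its two endpoints is taken, however large the sets are. This first pass therefore collects a constant fraction of the optimum. It leaves about $n/e$ vertices unused, and as many empty places in the groups. We fill these places with the help of a pessimistic estimator that is a product of three factors. One measures the weight that is still available, one counts pairs of empty places, and one accounts for the number of vertices that compete for them.

In the first pass, the set drawn after $\tau m$ others keeps about an $e^{-\tau}$ fraction of its vertices, and in the worst case an $e^{-2\tau}$ fraction of its edges. Even with unlimited space, the process would then collect only $\int_0^\infty e^{-2\tau}d\tau=\frac12$ of the optimum. We prove that, for large $k$, no polynomial time algorithm does substantially better unless P = NP.

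### 1.1 Results and Related Work

Feo and Khellaf [9] gave matching-based algorithms for maximum $k$-clique packing with guarantee $1/(k-1)$ for even $k$ and $1/k$ for odd $k$. Feo, Goldschmidt and Khellaf [8] obtained $\frac12$ for $k=3,4$. Recent algorithms for weighted set packing give $\frac23-\varepsilon$ for $k=3$ (Wang, Yu and Yu [19]) and $(4-o(1))/k$ for large $k$ (Hajiaghayi and Mittal [11]). The latter paper also shows that set packing itself admits no asymptotically better guarantee unless NP $\subseteq$ BPP.

We obtain the guarantee $0.45$ for every $k$ (Theorem 8), which to our knowledge is an improvement for all $k\ge5$. For packing copies of an arbitrary graph on $k$ vertices, we obtain $(1-e^{-2})/2>0.432$ (Theorem 6). For metric weights, the guarantees of [9] are at most $\frac23$ when $k\geq 3$ and tend to $\frac12$. Zhao and Xiao [20] obtained $0.66835-\varepsilon$ for metric triangle packing. We obtain $0.716$ for metric clique packing with any $k$, including $k=3$ (Theorem 10). Our algorithms are deterministic and take time $n^{O(k)}$. Unlike those of [9], they are polynomial only for fixed $k$.

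We complement these algorithms with a gap theorem (Theorem 15). For all sufficiently large $k$, it is NP-hard to distinguish graphs that can be partitioned into $k$-cliques from graphs in which every partition into $k$-sets has edge density at most $\frac12+\varepsilon$ inside the sets. This rules out $\frac12+\varepsilon$ for clique packing and $\frac34+\varepsilon$ for metric clique packing, unless P = NP. It is also asymptotically tight in three settings.

- If an unweighted graph can be partitioned into $k$-cliques, a greedy algorithm achieves density $\frac12$ (Lemma 9).
- If the groups may have any size up to $k$, the guarantee $\frac12$ can be achieved for all nonnegative weights (Theorem 5). Levinger et al. [14] study this *bounded-size partition problem* as coalition formation. They obtain $1/k$ or $1/(k-1)$ by matching.
- For the extended TSP, a version of max TSP in which edges between nearby positions of an ordering also count, Mestre, Pupyrev and Umboh [15] prove APX-hardness and give a $(\frac12-\varepsilon)$-approximation for every fixed window. We show that their constant is optimal for large windows, for a class of discounts that includes the step and linear ones (Corollary 16).

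We build on several earlier ideas. Repeated sampling of overlapping sets is the rounding of Kleinberg and Tardos [13], which Abraham et al. [1] applied to allocation with hypergraph valuations. Theorem 5 is a direct use of it, and the local search in [15] rests on the same two-endpoint count. Pessimistic estimators are due to Raghavan [16], and the idea of multiplying them is from [18]. Our factors are dependent, and we bound their cross terms directly instead of using the sufficient conditions of [18].

The hardness proof starts from Feige's coverage gap [6], in the form for all budgets used by Feige, Lovász and Tetali [7]. Cardinal, Fiorini and Joret [4] used this form to bound a different function of the set sizes, the entropy. Replacing each object by a cloud of copies to suppress unintended subgraphs appears, in a randomized form, in Guruswami and Lee [10].

## 2 Pessimistic Estimators

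Let $V$ have $n=mk$ vertices, where $k\ge2$. The weights $w(u,v)\ge0$ are symmetric and rational, with $w(u,u)=0$. We write $w(P)$ for the total weight inside $P\subseteq V$, and $w(u,P)=\sum_{z\in P}w(u,z)$. Running times omit a factor polynomial in the encoding length of the weights. We assume $m\ge2$, since the case $m=1$ can be solved by enumeration.

Let $H$ be a graph on $[k]=\{1,\dots,k\}$. A *copy* of $H$ is an injection $\phi:[k]\to V$, and $V_\phi$ denotes its image. For $R\subseteq V$, let $w_R(\phi)$ be the sum of $w(\phi(p),\phi(q))$ over the edges $\{p,q\}$ of $H$ with $\phi(p),\phi(q)\in R$. The *maximum $H$-packing problem* asks for $m$ copies with disjoint images that maximize the sum of $w_V(\phi)$. Clique packing is the case $H=K_k$.

We solve the following linear program in time $n^{O(k)}$:
$$L=\max\Big\{\,m\sum_\phi x_\phi w_V(\phi)\ :\ \sum_{\phi:\,v\in V_\phi}x_\phi=\frac1m\ \text{ for all }v\in V,\quad x\ge0\Big\}.$$
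Giving value $1/m$ to each copy of an optimal packing shows that $L\ge OPT$. Summing the constraints shows that $x$ is a probability distribution. From now on, a *random copy* is drawn from a fixed optimal $x$.

When $H=K_k$, we average $x$ over all permutations of $[k]$. Then $\phi$ is a uniformly random ordering of its image, and each $\phi(p)$ is uniform on $V$.

For a pair $e\subseteq V$, let $y_e$ be $m$ times the probability that a random copy maps some edge of $H$ to $e$. The weight available in $R$ is
$$A(R)=\sum_{e\subseteq R}y_e\,w(e),\qquad\text{so that } A(V)=L .$$

**Lemma 1.** *Fix $R\subseteq V$. A random copy satisfies $\mathbb E[w_R(\phi)]=A(R)/m$. If $T$ is a random set that contains each vertex of $R$ with probability at most $\rho$, then $\mathbb E[A(R\setminus T)]\ge(1-2\rho)A(R)$.*

*Proof.* The first claim is the definition of $y$. For the second, each pair in $R$ meets $T$ with probability at most $2\rho$. □

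**Definition 2 (Offers and the First Pass).** There are $m$ groups, each with $k$ numbered slots that are initially empty. Let $R$ be the set of vertices not yet placed in a slot. Let $W$ be the total weight of the edges of $H$ between filled slots of the same group. To *offer* $\phi$ to group $i$ is to put $\phi(p)$ into slot $p$ of that group, for every $p$ such that the slot is empty and $\phi(p)\in R$.

The *first pass* offers independent random copies $\phi_1,\dots,\phi_m$ to groups $1,\dots,m$ in turn. After $i$ offers, the set of unplaced vertices is $R_i=V\setminus(V_{\phi_1}\cup\dots\cup V_{\phi_i})$.

Our estimators are efficiently computable functions of the partial solution. They do not decrease in expectation under a random step, and they equal the weight collected when the process ends. By trying all outcomes, we can take each step without decreasing the estimator. We also use the following *progress rule*. Suppose that every outcome either shrinks $R$ or changes nothing, and that $R$ shrinks with positive probability. Then some outcome shrinks $R$ without decreasing the estimator.

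For the first pass we can also use exact conditional expectations. Call a function of $\phi_1,\dots,\phi_m$ *simple* if it is given as a sum of $n^{O(1)}$ terms of the form $c\prod_{i=1}^m\mathbf 1[\phi_i\in\mathcal E_i]$, where $c$ is rational and membership in $\mathcal E_i$ can be tested efficiently. The indicators of $v\in R_i$ and $v\in V_{\phi_i}$ are simple. So are sums of polynomially many simple functions, and products of constantly many.

**Lemma 3.** *Given a simple function $Z$, we can deterministically find copies $\phi_1,\dots,\phi_m$ with $Z\ge\mathbb E[Z]$ in time $n^{O(k)}$.*

*Proof.* Given $\phi_1,\dots,\phi_j$, a term has conditional expectation $c\prod_{i\le j}\mathbf 1[\phi_i\in\mathcal E_i]\prod_{i>j}\mathbb P[\phi_i\in\mathcal E_i]$. We can therefore fix the copies one at a time without decreasing the conditional expectation of $Z$. □

For the rest of this section, let $H=K_k$. If group $i$ has $h_i$ empty slots, then $\sum_i h_i=|R|$. We define
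$$a=\frac{|R|}{n},\qquad B=\frac1m\sum_{i=1}^m\frac{h_i(h_i-1)}{k(k-1)} .$$
Thus $B$ is the fraction of pairs of slots in a common group that are both empty. After the first pass, $h_i=|V_{\phi_i}\setminus R_{i-1}|$, so $W$, $A(R)$, $a$ and $B$ are all simple. Put
$$\mu=\Big(1-\frac1m\Big)^m\in\Big[\frac14,\frac1e\Big],\qquad b=\int_0^1(1-e^{-\tau})^2d\tau=\frac2e-\frac12-\frac1{2e^2}>0.168 .$$
Below, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in $k$ and in the instance.

**Lemma 4.** *After the first pass, the following hold.*

*(i) Let $\rho:V\to[0,1]$ have average $\bar\rho$, and let $Y_\rho=\frac1n\sum_{z\in R}\rho(z)$. Then $\mathbb E|Y_\rho-\mu\bar\rho|=o(1)$, uniformly in $\rho$, even if we condition on the value of any one $\phi_i$. In particular, this applies to $a=Y_1$.*

*(ii) $\mathbb E[\max\{0,b-B\}]=o(1)$.*

*(iii) For all $u\neq v$, $\mathbb P[u,v\in R]\ge(1-2/m)^m=e^{-2}-o(1)$.*

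*Proof.* We use a standard consequence of the Efron–Stein inequality [3]: if changing any one of at most $m$ independent variables changes a function by at most $c$, then its variance is at most $mc^2$.

(i) We have $\mathbb E[Y_\rho]=\mu\bar\rho$. Changing one copy adds at most $k$ vertices to $R$ and removes at most $k$, so it changes $Y_\rho$ by at most $1/m$. Hence conditioning on one copy moves the mean by at most $1/m$. With or without this conditioning, the variance is at most $1/m$.

(iii) Each copy misses both $u$ and $v$ with probability at least $1-2/m$.

(ii) By inclusion–exclusion, distinct vertices $u,v$ both lie outside $R_{i-1}$ with probability at least
$$1-2(1-1/m)^{i-1}+(1-2/m)^{i-1}.$$
Since $\phi_i$ is independent of $R_{i-1}$, averaging over $i$ gives $\mathbb E[B]\ge b-o(1)$.

Now change one copy $\phi_j$. For $i\ne j$, the contribution of a vertex $v$ to $h_i$ can change only if $v$ lies in the old or the new image of $\phi_j$, and $i$ is the first index other than $j$ with $v\in V_{\phi_i}$. Hence the numbers $h_i$ with $i\neq j$ change by at most $2k$ in total. A unit change in $h_i$ changes its summand in $B$ by at most $2/k$, and the summand of group $j$ changes by at most $1$. So $B$ changes by at most $5/m$, and its variance is at most $25/m$. □

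## 3 Maximum Clique Packing

We begin with two results that need only the factor $A(R)$. In the *bounded-size partition problem*, we may use any number of groups of size at most $k$, and we again maximize the weight inside the groups.

**Theorem 5.** *The bounded-size partition problem with nonnegative weights has a deterministic $\frac12$-approximation algorithm that runs in time $n^{O(k)}$.*

*Proof.* Add $k-1$ dummy vertices per original vertex, with all incident weights zero. Every feasible partition then extends to a clique packing, so $L\ge OPT$ for $H=K_k$.

While $R\ne\emptyset$, we draw a copy $\phi$ and make $V_\phi\cap R$ a new group. Let $W$ be the weight inside the groups formed so far. By Lemma 1, a step increases $W$ by $A(R)/m$ in expectation, and decreases $A(R)$ by at most $2A(R)/m$ in expectation. So $W+A(R)/2$ is a pessimistic estimator, and its initial value is $L/2$. The progress rule gives a partition with $W\ge L/2$, from which we delete the dummy vertices. □

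When the groups must have exactly $k$ vertices, only $m$ of them are available, and we cannot open one for every sample.

**Theorem 6.** *For every graph $H$ on $k$ vertices, maximum $H$-packing with nonnegative weights has a deterministic $\frac{1-e^{-2}}2$-approximation algorithm that runs in time $n^{O(k)}$.*

*Proof.* Let $c_j=\frac12\big(1-(1-2/m)^j\big)$. Then $c_0=0$ and $c_j=\frac1m+(1-\frac2m)c_{j-1}$. By Lemma 1, the estimator $W+c_{m-i}A(R_i)$, evaluated after $i$ offers, does not decrease in expectation during the first pass. Hence the first pass satisfies
$$\mathbb E[W]\ \ge\ c_mL\ \ge\ \tfrac12(1-e^{-2})L, \tag{1}$$
and we can attain this bound deterministically. We then fill the empty slots arbitrarily. □

For cliques we can make better use of the empty slots. Let
$$g(a)=\frac{5-7a}{3}.$$
The next lemma shows that the product $A(R)\cdot B\cdot g(a)$ pessimistically estimates the weight that can still be gained. It holds for an arbitrary partial solution.

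**Lemma 7.** *Let $H=K_k$ and $m\ge140$. Any partial solution can be completed deterministically, in time $n^{O(k)}$, to a packing of weight at least*
$$\Phi=W+A(R)\,B\,g(a).$$

*Proof.* If $a\ge5/7$, then $\Phi\le W$ and any completion will do. So assume $a<5/7$, which remains true as further vertices are placed.

We offer a random copy $\phi$ to a uniformly random group. Write $A=A(R)$, and let primes denote values after this step. Given the group $i$ and the image $V_\phi$, each pair in $V_\phi\cap R$ lands on two empty slots with probability $h_i(h_i-1)/(k(k-1))$. By Lemma 1,
$$\mathbb E[W'-W]\ge AB/m .$$
Each vertex of $R$ is placed with probability $\frac1m\sum_i h_i/n=a/m$. Each empty slot is also filled with probability $a/m$, because $\phi(p)$ is uniform on $V$. Writing $\Delta=a-a'$, we obtain
$$\mathbb E[A-A']\le\frac{2aA}m,\qquad \mathbb E[B-B']\le\frac{2aB}m,\qquad \mathbb E[\Delta]=\frac{a^2}m,\qquad 0\le\Delta\le\frac1m .$$

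Let $\Lambda=AB-A'B'$. Both factors can only decrease, so $0\le\Lambda\le(A-A')B+A(B-B')$. Hence $\mathbb E[\Lambda]\le4aAB/m$. Moreover,
$$A'B'g(a')=(AB-\Lambda)\Big(g(a)+\frac73\Delta\Big)\ \ge\ ABg(a)+\frac73AB\Delta-\Lambda\Big(g(a)+\frac7{3m}\Big).$$
Since $g(a)>0$, taking expectations gives
$$\mathbb E[\Phi'-\Phi]\ \ge\ \frac{AB}m\Big(1+\frac73a^2-4a\,g(a)-\frac{28a}{3m}\Big)=\frac{AB}m\Big(\frac{35}3\Big(a-\frac27\Big)^2+\frac1{21}-\frac{28a}{3m}\Big).$$
This is nonnegative, because $a<5/7$ and $m\ge140$.

If $R\ne\emptyset$, then $\mathbb E[\Delta]>0$, so the progress rule applies. After at most $n$ steps we have $R=\emptyset$ and $\Phi=W$. □

**Theorem 8.** *Maximum $k$-clique packing with nonnegative weights has a deterministic $0.45$-approximation algorithm that runs in time $n^{O(k)}$.*

*Proof.* Consider $\Phi$ at the end of the first pass. Since $0\le B\le1$ and $g(\mu)>0$,
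$$B\,g(a)\ \ge\ b\,g(\mu)-g(\mu)\max\{0,b-B\}-\tfrac73|a-\mu| .$$
By Lemma 4, every pair $u\neq v$ therefore satisfies
$$\mathbb E\big[\mathbf 1[u,v\in R]\,B\,g(a)\big]\ \ge\ e^{-2}\,b\,g(1/e)-o(1).$$
We multiply by $y_{\{u,v\}}w(u,v)$, sum over all pairs, and add (1). This gives
$$\mathbb E[\Phi]\ \ge\ \Big(\frac{1-e^{-2}}2+e^{-2}\,b\,g(1/e)-o(1)\Big)L .$$
The first term in parentheses exceeds $0.4323$. The second exceeds $0.1353\cdot0.168\cdot0.808>0.0183$. Hence there is an absolute constant $m_0\ge140$ such that $\mathbb E[\Phi]\ge0.45L$ whenever $m\ge m_0$.

As $\Phi$ is simple, Lemma 3 finds a first pass with $\Phi\ge0.45L$, and Lemma 7 completes it. If $m<m_0$, we enumerate all $m^n=2^{O(k)}$ assignments of vertices to groups. □

For an unweighted graph, we give weight $1$ to edges and $0$ to non-edges. A *$K_k$-factor* is a partition of the vertices into $k$-cliques. If one exists, then $OPT=m\binom k2$, and we can reach $\frac12$.

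**Lemma 9.** *Given a graph that has a $K_k$-factor, we can deterministically find a partition into $k$-sets with at least $\frac12m\binom k2$ edges inside the sets, in time $n^{O(k)}$.*

*Proof.* While $R\neq\emptyset$, let $\ell=\lceil|R|/m\rceil$. Some clique of the factor has at least $\ell$ vertices in $R$, so enumeration finds an $\ell$-clique in $R$. Some group has at least $\ell$ empty slots, and we put the clique there.

Number the vertices $n,n-1,\dots,1$ in the order in which they are placed. Vertex $j$ lies in a chosen clique of size at least $\lceil j/m\rceil$. The degrees inside the groups thus sum to at least $\sum_{j=1}^n(\lceil j/m\rceil-1)=m\binom k2$. □

## 4 Metric Clique Packing

In this section, $H=K_k$ and $w$ satisfies the triangle inequality. We perform the first pass and then assign the vertices of $R$ to the empty slots uniformly at random. The triangle inequality lets us recover weight from an edge even if one or both of its endpoints were taken by earlier groups.

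**Theorem 10.** *Maximum $k$-clique packing with metric weights has a deterministic $0.716$-approximation algorithm that runs in time $n^{O(k)}$.*

*Proof.* Let $P_i=V_{\phi_i}\cap R_{i-1}$. Given the first pass, the random completion has expected weight
$$\sum_i w(P_i)+\sum_i h_i\sum_{u\in P_i}\frac{w(u,R)}{|R|}+\sum_i\binom{h_i}2\frac{w(R)}{\binom{|R|}2}, \tag{2}$$
where terms with a zero denominator are omitted. The same formula applies to any partial solution. We can therefore attain (2) deterministically by filling one slot at a time.

To obtain a simple lower bound on (2), let $t(a)=(3\mu-a)^2/(4\mu^3)$. Then $t(\mu)=1/\mu$, and $t$ has an absolute Lipschitz constant on $[0,1]$. Since $4\mu\ge1$, the identity
$$4\mu^3-a(3\mu-a)^2=(\mu-a)^2(4\mu-a)$$
shows that $0\le t(a)\le1/a$ on $(0,1]$. Using $\sum_i\binom{h_i}2=n(k-1)B/2$, we see that (2) is at least $Z_1+Z_2$, where
$$Z_1=\sum_i\Big(w(P_i)+h_i\sum_{u\in P_i}t(a)\frac{w(u,R)}n\Big),\qquad Z_2=\frac{k-1}n\,B\,t(a)^2\,w(R).$$
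Both functions are simple.

We first bound $\mathbb E[Z_1]$. Its $i$th summand is a sum over the pairs $\{u,v\}\subseteq V_{\phi_i}$. A pair contributes $w(u,v)$ if both of its vertices lie in $R_{i-1}$. It contributes $t(a)w(u,R)/n$ if only $u$ does, and $t(a)w(v,R)/n$ if only $v$ does.

Condition on $\phi_i$, and fix such a pair with $w(u,v)>0$. Let $\rho(z)=\min\{1,w(u,z)/w(u,v)\}$. By this definition and the triangle inequality,
$$\frac{w(u,R)}n\ge w(u,v)\,Y_\rho,\qquad \frac{w(v,R)}n\ge w(u,v)\,Y_{1-\rho}.$$
By Lemma 4(i), $t(a)Y_\rho$ and $t(a)Y_{1-\rho}$ differ from the constants $\bar\rho$ and $1-\bar\rho$ by $o(1)$ in expected absolute value.

Let $q_i=(1-1/m)^{i-1}$ and $p=\mathbb P[u,v\in R_{i-1}]$. The event that only $u$ lies in $R_{i-1}$ has probability $q_i-p$, and so does the event that only $v$ does. The pair therefore contributes, in expectation, at least
$$w(u,v)\big(p+(q_i-p)\bar\rho+(q_i-p)(1-\bar\rho)-o(1)\big)=w(u,v)\,(q_i-o(1)).$$
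This bound is trivial for pairs of weight zero. Since $\mathbb E[w(V_{\phi_i})]=L/m$ and $\frac1m\sum_iq_i=1-\mu$, we conclude that
$$\mathbb E[Z_1]\ge(1-1/e-o(1))L .$$

Next, Lemma 4 gives $\mathbb E\big[\mathbf 1[u,v\in R]\,B\,t(a)^2\big]\ge e^{-2}\cdot b\cdot e^2-o(1)$ for every pair. Hence $\mathbb E[Z_2]\ge(b-o(1))(k-1)w(V)/n$. Averaging the triangle inequality over the third vertex gives $w(u,v)\le(w(u,V)+w(v,V))/n$. Since $\sum_{e\ni u}y_e=k-1$ for every $u$, it follows that $L\le2(k-1)w(V)/n$. Therefore
$$\mathbb E[Z_1+Z_2]\ \ge\ \Big(1-\frac1e+\frac b2-o(1)\Big)L=\Big(\frac{3-e^{-2}}4-o(1)\Big)L .$$
We have $(3-e^{-2})/4>0.7161$. So we apply Lemma 3 when $m$ exceeds an absolute constant, and enumerate all packings otherwise. □

## 5 Hardness of Approximation

We construct a graph by placing a clique on each set of a set system. For the reduction to work, dense groups must come from these sets, and it must be hard to find large disjoint parts of the sets.

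**Definition 11 (Perfect and Spread Systems).** An *$(s,D)$-system* consists of a ground set $X$ of size $ms$ and an indexed family of $s$-subsets, with each element in at most $D$ members. It is *perfect* if $m$ of the members partition $X$. It is *$\xi$-spread* if, for every $j\ge0$, any $j$ members cover at most $(1-e^{-j/m}+\xi)|X|$ elements.

We use the following standard form of the PCP theorem with parallel repetition [2,17]; see [6] for the regular version. For every $\gamma>0$ there are integers $d,d'$ and finite alphabets $\Sigma,\Gamma$ for which the following problem is NP-hard. The input is a bipartite graph with sides $U$ and $U'$, whose vertices have degrees $d$ and $d'$ respectively, and a map $\pi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling $\sigma$ of $U$ by $\Sigma$ and of $U'$ by $\Gamma$ *satisfies* the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We must distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a $\gamma$ fraction of them.

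The next lemma is essentially known [6,7]. We include a proof because we need $s$ and $D$ to be constants.

**Lemma 12.** *For every $\xi\in(0,\frac14)$ there are $s$ and $D$ such that it is NP-hard to distinguish perfect $(s,D)$-systems from $\xi$-spread ones.*

*Proof.* We will choose integers $r\geq 2$ and $M_0$, and then $\gamma$. The elements are the tuples $(v,u_1,\dots,u_r,\chi)$, where $v\in U'$, the $u_i$ are neighbors of $v$ (not necessarily distinct), and $\chi:\Gamma\to[r]$. There is one member for each $(i,u,\alpha)\in[r]\times U\times\Sigma$. It consists of the elements with $u_i=u$ and $\chi(\pi_{uv}(\alpha))=i$.

Each member has size $s=d\,(d')^{r-1}r^{|\Gamma|-1}$, and each element lies in at most $D=r|\Sigma|$ members. There are $ms$ elements, where $m=r|U|$. If $\sigma$ satisfies all edges, then the $m$ members $(i,u,\sigma(u))$ partition the ground set: an element is covered exactly by the one with $i=\chi(\sigma(v))$ and $u=u_i$.

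Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. Choose any $\tau m$ members, and let $\Sigma_i(u)$ be the set of $\alpha$ for which $(i,u,\alpha)$ is chosen. Draw a uniformly random element, and let $M=\sum_i|\Sigma_i(u_i)|$. Each $u_i$ is uniform on $U$, so $\mathbb E[M]=\tau r$. Say that indices $i\ne i'$ *collide* if $\pi_{u_iv}(\Sigma_i(u_i))$ and $\pi_{u_{i'}v}(\Sigma_{i'}(u_{i'}))$ intersect.

For fixed $i\neq i'$, consider the following random labeling. Each $u\in U$ takes a uniform label from $\Sigma_i(u)$. Each $v\in U'$ picks a uniform neighbor $u'$ and takes the projection of a uniform label from $\Sigma_{i'}(u')$. Empty lists give arbitrary labels. In expectation, this labeling satisfies a fraction of the edges that is at least
$$\mathbb P[\,i,i'\text{ collide and }M\le M_0\,]/M_0^2 .$$
Hence the probability that $M\le M_0$ and some two indices collide is at most $r^2M_0^2\gamma$.

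Given $v,u_1,\dots,u_r$ without a collision, each label in $\Gamma$ excludes at most one value of $\chi$ for an uncovered element, and at most $M$ labels exclude any. The element is then uncovered with probability at least $(1-1/r)^M$. By convexity, the uncovered fraction is at least
$$(1-1/r)^{\tau r}-(1-1/r)^{M_0}-r^2M_0^2\gamma .$$
Let $\theta=-r\ln(1-1/r)\geq 1$. For all $\tau\geq 0$ we have $e^{-\tau}-e^{-\theta\tau}\le(\theta-1)\tau e^{-\tau}\le\theta-1$. We choose $r$ so that $\theta-1\le\xi/3$. We then choose $M_0$, and finally $\gamma$, so that each of the two subtracted terms is at most $\xi/3$. The uncovered fraction is now at least $e^{-\tau}-\xi$. □

Large intersections between members could create dense groups that lie in no single member. We make the intersections small, and it is essential that $D$ does not grow as we do so.

**Lemma 13.** *For every $\xi\in(0,\frac14)$ there is a $D$ with the following property. For every positive integer $q$ there is an $s$ such that it is NP-hard to distinguish perfect from $\xi$-spread $(s,D)$-systems, even if any two members share at most $s/q$ elements.*

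*Proof.* Take an $(s_0,D)$-system from Lemma 12 with $ms_0$ elements, and note that $D\ge2$. For each element $e$, assign distinct numbers $\iota_e(S)\in[D]$ to the members $S$ that contain $e$. The new elements are the pairs $(e,z)$ with $z\in[q]^D$. Each member $S$ is replaced by the $q$ members
$$S_c=\{(e,z):\ e\in S,\ z_{\iota_e(S)}=c\},\qquad c\in[q].$$
They have size $s=s_0q^{D-1}$, there are $(qm)s$ elements, and each element lies in at most $D$ members. Two copies of the same member are disjoint. Copies of different members share at most $s_0q^{D-2}=s/q$ elements. If the original system is perfect, then all copies of the members of its partition form a partition of the new ground set.

Suppose that the original system is $\xi$-spread. Choose $j$ new members, and let $p_S$ be the fraction of the copies of $S$ that are chosen. The covered fraction of the elements $(e,\cdot)$ is $1-\prod_{S\ni e}(1-p_S)$. This is the probability that $e$ is covered when each original member $S$ is selected independently with probability $p_S$. The expected number of selected members is $j/q$. By the concavity of $1-e^{-\tau}$, the covered fraction of the new ground set is at most $1-e^{-j/(qm)}+\xi$. □

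The constant $\frac12$ comes from the following inequality.

**Lemma 14.** *In a $\xi$-spread $(s,D)$-system with $ms$ elements, let $Q_S\subseteq S$ be pairwise disjoint sets, one for each member $S$. Then $\sum_S|Q_S|^2\le(\frac12+2\xi)ms^2$.*

*Proof.* Sort the numbers $|Q_S|/s$ in nonincreasing order. Let $F(\tau)$ be the $j$th of them for $\tau\in(\frac{j-1}m,\frac jm]$, and let $F$ be zero beyond the last one. We must bound $I=\int_0^\infty F(\tau)^2d\tau$.

For $\theta\in(0,1)$, the set where $F>\theta$ is an interval $(0,\tau_\theta]$, possibly empty, with $m\tau_\theta$ an integer. The integral $\int_0^{\tau_\theta}F$ is the fraction of the ground set that lies in the $m\tau_\theta$ largest sets $Q_S$. It is therefore at most $\xi+\int_0^{\tau_\theta}e^{-\tau}d\tau$. Integrating over $\theta$ gives
$$I\ \le\ \xi+\int_0^\infty F(\tau)e^{-\tau}d\tau\ \le\ \xi+\int_0^\infty\frac{F(\tau)^2+e^{-2\tau}}2\,d\tau\ =\ \xi+\frac I2+\frac14 .$$
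Hence $I\le\frac12+2\xi$. □

**Theorem 15.** *For every $\varepsilon\in(0,\frac12)$ and $C\ge1$ there is a $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to distinguish the following two cases for a graph on $n=mk$ vertices:*

*(a) the graph has a $K_k$-factor;*

*(b) every partition of the vertices into groups of size at most $Ck$ has at most $(\frac12+\varepsilon)m\binom k2$ edges inside the groups.*

*Proof.* Let $\xi=\varepsilon/10$, and take $D$ from Lemma 13. Put
$$\delta=\frac{\varepsilon}{5D},\qquad J=\frac{DC}{\delta},\qquad q=\Big\lceil\frac{10DJ}{\varepsilon}\Big\rceil,$$
and take the corresponding $s$. Let $k\ge s$, and consider a system from Lemma 13 with $ms$ elements.

We replace each element by $\lfloor k/s\rfloor$ twins. This preserves being perfect or $\xi$-spread, and each element still lies in at most $D$ members. The members now have size $k_1=s\lfloor k/s\rfloor$, and any two share at most $k/q$ elements. We join two elements by an edge if some member contains both. Finally, we add $(k-k_1)m$ vertices that are adjacent to all others. The graph has $mk$ vertices, and it has a $K_k$-factor if the system is perfect.

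Suppose that the system is $\xi$-spread, and fix a partition as in (b). At most $sm\cdot Ck$ edges inside the groups touch an added vertex. We set these edges aside and delete the added vertices. Twice the number of remaining edges inside the groups is at most
$$\sum_P\sum_S|S\cap P|^2,$$
where $P$ ranges over the groups and $S$ over the members.

Fix a group $P$, and note that $\sum_S|S\cap P|\le D|P|$. Call $S$ *heavy* for $P$ if $|S\cap P|>\delta k$. There are at most $J$ heavy members. The other members contribute at most $\delta k\cdot D|P|$ to the inner sum.

For heavy $S$, let $P_S$ be the set of elements of $S\cap P$ that lie in no other member that is heavy for $P$. For all other $S$, let $P_S=\emptyset$. If $S$ is heavy, then $|S\cap P|-|P_S|\le Jk/q$, and hence
$$|S\cap P|^2\le|P_S|^2+2|S\cap P|\,Jk/q .$$
It follows that
$$\sum_S|S\cap P|^2\ \le\ \sum_S|P_S|^2+\Big(\delta D+\frac{2DJ}q\Big)k|P|\ \le\ \sum_S|P_S|^2+\frac{2\varepsilon}5\,k|P| .$$

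The sets $Q_S=\bigcup_PP_S\subseteq S$ are pairwise disjoint, and $\sum_P|P_S|^2\le|Q_S|^2$. We sum over $P$, apply Lemma 14, and restore the edges that were set aside. Twice the number of edges inside the groups is then at most
$$\Big(\frac12+\frac{\varepsilon}5+\frac{2\varepsilon}5+\frac{2sC}k\Big)mk^2 .$$
For all sufficiently large $k$, this is at most $(\frac12+\varepsilon)mk(k-1)$. □

In the *extended TSP* [15], a window $K$ and a nonincreasing discount $f$ are fixed, with $f(1)=1$ and $f(i)=0$ for $i>K$. The goal is to find a bijection $\lambda:V\to[n]$ that maximizes
$$\sum_{\{u,v\}}w(u,v)\,f(|\lambda(u)-\lambda(v)|).$$
For $K=1$ this is the path version of max TSP. The condition $f(i)\ge1-i/K$ below holds both for the step discount, which equals $1$ throughout the window, and for the linear discount.

**Corollary 16.** *For every $\varepsilon>0$ and all sufficiently large fixed $k$ and $K$, it is NP-hard to achieve*

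*(i) the guarantee $\frac12+\varepsilon$ for maximum $k$-clique packing or for the bounded-size partition problem, even on unweighted graphs that have a $K_k$-factor;*

*(ii) the guarantee $\frac34+\varepsilon$ for metric $k$-clique packing, even with weights in $\{1,2\}$;*

*(iii) the guarantee $\frac12+\varepsilon$ for the extended TSP with any discount that satisfies $f(i)\ge1-i/K$ for $1\le i\le K$.*

*Proof.* Let $\eta>0$ be small in terms of $\varepsilon$. We apply Theorem 15 with $\eta$ in place of $\varepsilon$ and with $C=4/\eta^2$. Write $N=m\binom k2$.

For (i), the optimum is $N$ in case (a) and at most $(\frac12+\eta)N$ in case (b). For (ii), we give weight $2$ to edges and $1$ to non-edges, which defines a metric. The optimum is $2N$ in case (a) and at most $(\frac32+\eta)N$ in case (b).

For (iii), take $k=\lfloor\eta K\rfloor$. In case (a), listing the cliques of the factor one after another gives value at least $(1-\eta)N$. In case (b), take any ordering and cut it into consecutive blocks of length $\lceil K/\eta\rceil$ with a uniformly random shift. For large $K$, the blocks have size at most $Ck$. An edge whose endpoints are at most $K$ positions apart stays inside a block with probability at least $1-\eta$. Since $f\le1$, the ordering has value at most $(\frac12+\eta)N/(1-\eta)$. The ratio between the two cases is at most $(\frac12+\eta)/(1-\eta)^2$, which is less than $\frac12+\varepsilon$ for small $\eta$. □

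The constant in (i) is attained by Theorem 5 for bounded-size partitions, and by Lemma 9 for graphs with a $K_k$-factor. The constant in (iii) is approached by the algorithm of [15]. For groups of size exactly $k$, we have not determined the threshold. Unless P = NP, all limit points of the best achievable guarantee as $k\to\infty$ lie in $[0.45,\frac12]$ for nonnegative weights, and in $[0.716,\frac34]$ for metric weights.
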